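\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,mathtools,tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[letterpaper,margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\cR{\mathcal{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand{\lfdr}{\textnormal{lfdr}}
\newcommand{\maxlfdr}{\textnormal{max-lfdr}}

\title{One winner per residue class: A short proof that\\ the support line procedure controls the max-lfdr}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the support line procedure of Soloff, Xiang and Fithian is run at level $\ell\le 1$ on $m$ independent $p$-values with uniform nulls, its last discovery is false with probability exactly $\pi_0\ell$, where $\pi_0$ is the null proportion. We give a short, self-contained proof of this theorem based on a congruence. Hold all but one of the $p$-values fixed, and consider the positions at which the remaining one would be the last discovery. We show that, up to one duplicated endpoint, these positions form a complete set of residues modulo $\ell/m$. They therefore have total length $\ell/m$, and the theorem follows. The argument takes no derivatives and does not keep track of ranks.
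\end{abstract}

\section{Introduction}\label{sec-intro}

An analyst who pays to follow up each discovery has reason to care about the weakest one on the list. The false discovery rate \citep{benjamini1995} is an average over the list, and it can be small even when the weakest entry is probably false. \citet{soloff2024} showed that the chance of this error can be controlled exactly, in finite samples, with no knowledge of the alternative distribution. The purpose of this note is to give an elementary explanation of their identity.

Write $H_i=0$ when the $i$th of $m$ hypotheses is null, and $H_i=1$ when it is not. In the {\em two-groups model}, the pairs $(H_i,p_i)$ are independent, with
\begin{equation}\label{eq-model}
\P\{H_i=0\}=\pi_0, \qquad p_i\mid H_i=0\;\sim\;\textnormal{Unif}(0,1), \qquad p_i\mid H_i=1\;\sim\; f_1,
\end{equation}
for some density $f_1$ on $[0,1]$. The {\em local false discovery rate} \citep{efron2001} is
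\[
\lfdr(t)\coloneqq\P\{H_i=0\mid p_i=t\}=\frac{\pi_0}{\pi_0+(1-\pi_0)f_1(t)}.
\]
\citet{soloff2024} assess a rejection set $\cR$ by $\maxlfdr(\cR)\coloneqq\E[\max_{i\in\cR}\lfdr(p_i)]$, an empty maximum being zero. Given the sorted values $0=p_{(0)}\le p_{(1)}\le\cdots\le p_{(m)}$, their {\em support line} (SL) procedure at level $\ell$ computes
\begin{equation}\label{eq-sl}
R_\ell\coloneqq\text{the last minimizer of }\; p_{(k)}-\frac{\ell k}{m}\;\text{ over } k=0,\ldots,m,
\end{equation}
and rejects $\cR_\ell\coloneqq\{i: p_i\le\tau_\ell\}$, where $\tau_\ell\coloneqq p_{(R_\ell)}$.

\subsection{The threshold as the minimizer of a loss}

Put $c\coloneqq\ell/m$. As \citet{soloff2024} point out, the threshold can be described without sorting: for $\ell>0$, it is the last minimizer of
\begin{equation}\label{eq-loss}
L(t)\coloneqq t-c\cdot\#\{i\le m: p_i\le t\},\qquad t\ge 0.
\end{equation}
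Indeed, $L$ increases strictly between its jumps, so its minimizers are among the $p_{(k)}$. At these points $L(p_{(k)})=p_{(k)}-ck$, provided we give tied values their largest index, as the minimization in~\eqref{eq-sl} also does. We will work only with this description.

\subsection{Earlier proofs and related ideas}

The difficulty in the theorem is to show that a uniform $p$-value equals $\tau_\ell$ with probability $c$, wherever the other $p$-values lie. The proof in \citet[Lemma~2]{soloff2024}, whose simplification they credit to Lihua Lei, views the minimum in~\eqref{eq-sl} as a function of that $p$-value. It follows each order statistic to show that this function is continuous and piecewise linear, identifies its derivative with the indicator of the event, integrates, and compares the two endpoint values by re-indexing the order statistics. A second proof, in the appendix of \citet{xiang2026}, splits the event according to the rank of the $p$-value, expresses the length of each piece through running maxima, and sums a telescoping series. A decomposition by rank also appears in \citet[Appendix~B]{zhu2026}.

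Our proof looks at the last visit of a path to each level. This device is classical in the theory of ballot problems \citep{takacs1967}; as we recall it, an early preprint version of \citet{soloff2024} deduced their lemma from a theorem of Tak\'acs. In a discrete setting, \citet[Lemma~A.1]{xiangweinstein2026} similarly count the first visits of a walk to the levels in a window just below its maximum, in order to analyze a knockoff-type filter; see also \citet{soloff2026}. What we add is the observation that the loss~\eqref{eq-loss} is {\em congruent to its argument modulo $c$}, and remains so when a $p$-value is left out. A visit to level $y$ can then occur only at a time congruent to $y$, so there are no slopes or interval lengths to calculate. We have not seen this congruence used for the SL procedure before.

\subsection{Outline and contributions}

Section~\ref{sec-control} proves Theorem~1 of \citet{soloff2024} in full, by way of a deterministic counting statement that strengthens their key lemma. None of the results cited above is used in the proof. Section~\ref{sec-discussion} comments on the role of the assumptions.

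\section{Finite-sample max-lfdr control by counting}\label{sec-control}

\subsection{Main result}

\begin{theorem}[\citealp{soloff2024}]\label{thm-main}
In the model~\eqref{eq-model}, the SL procedure at any level $\ell\in[0,1]$ satisfies
\begin{equation}\label{eq-main}
\E\left[\lfdr\left(p_{(R_\ell)}\right)\cdot 1\{R_\ell>0\}\right]
=\P\left\{H_{(R_\ell)}=0,\ R_\ell>0\right\}=\pi_0\ell,
\end{equation}
where $H_{(k)}$ is the label attached to $p_{(k)}$. When $f_1$ is non-increasing, it also satisfies $\maxlfdr(\cR_\ell)=\pi_0\ell$.
\end{theorem}

Fix $p_1,\ldots,p_{m-1}\in[0,1]$. Borrowing a term from \citet{soloff2024}, call $u\ge0$ a {\em winning value} if setting $p_m=u$ gives $\tau_\ell=u$. The theorem rests on the following fact, which involves no probability.

\begin{lemma}\label{lem-residue}
Let $\ell>0$ and $c=\ell/m$. Each residue class modulo $c$ contains exactly one winning value, except for a single class that contains two. All winning values lie in $[0,\ell]$.
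\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Almost surely the $p$-values are positive and distinct. In particular nothing is rejected if $\ell=0$, so let $\ell>0$. Given $H_m=0$ and $p_1,\ldots,p_{m-1}$, the variable $p_m$ is uniform on $[0,1]$. By Lemma~\ref{lem-residue}, this interval contains the set $W$ of winning values, and $p_m$ lands in $W$ with probability
\begin{equation}\label{eq-length}
\textnormal{Leb}(W)=\int_0^c\#\{k\in\mathbb{Z}: r+kc\in W\}\,\textnormal{d}r=\int_0^c 1\,\textnormal{d}r=c.
\end{equation}
The same holds for every index, by symmetry. Since $\P\{H_i=0\mid p_1,\ldots,p_m\}=\lfdr(p_i)$, we obtain
\[
\E\left[\lfdr(p_i)\cdot1\{\tau_\ell=p_i\}\right]=\P\{H_i=0,\ \tau_\ell=p_i\}=\pi_0c .
\]
Up to a null set, the $m$ events $\{\tau_\ell=p_i\}$ partition $\{R_\ell>0\}$, so summing over $i$ gives~\eqref{eq-main}. Finally, a non-increasing $f_1$ makes $\lfdr$ non-decreasing, and the left side of~\eqref{eq-main} is then $\maxlfdr(\cR_\ell)$.
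\end{proof}

It remains to count the winning values. Figure~\ref{fig-proof} shows the argument in an example.

\begin{proof}[Proof of Lemma~\ref{lem-residue}]
Leave $p_m$ out of the loss, and define
\[
G(t)\coloneqq t-c\cdot\#\{i<m: p_i\le t\},\qquad M\coloneqq\min_{t\ge0}G(t)\le 0 .
\]
The function $G$ is right-continuous, jumps only downward, and tends to infinity. Hence for each level $y\ge M$ there is a largest $t$ with $G(t)\le y$, and $G$ equals $y$ there. Call this point $u_y$.

Setting $p_m=u$ turns $G$ into $L$ by lowering it by $c$ on $[u,\infty)$. So $u$ is the last minimizer of $L$ if and only if
\[
G(t)>G(u)\ \text{ for all } t>u,\qquad\text{and}\qquad G(t)\ge G(u)-c\ \text{ for all } t<u.
\]
With $y=G(u)$, the first condition says that $u=u_y$. Given the first, the second says that $M\ge y-c$. Thus the winning values are exactly the points $u_y$ with $y\in[M,M+c]$, and these are distinct because $G(u_y)=y$. Written out, this last equation is
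\begin{equation}\label{eq-congruence}
u_y=y+c\cdot\#\{i<m:p_i\le u_y\}.
\end{equation}
Therefore $u_y\equiv y \pmod c$. The first claim follows, since $[M,M+c]$ meets every residue class once, apart from the class of its two endpoints. Equation~\eqref{eq-congruence} also gives $u_y\le M+c+(m-1)c\le\ell$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.25cm,y=1.1cm]
\fill[blue!8] (0,-1) rectangle (8.2,1);
\draw[->] (0,-1.8) -- (8.5,-1.8) node[right] {$t$};
\draw[->] (0,-1.8) -- (0,2.4) node[above] {$G(t)$};
\node[left] at (0,-1) {$M$};
\node[left] at (0,1) {$M+c$};
\foreach \x/\lab in {0/0,2/0.2,4/0.4,6/0.6,8/0.8}
  \draw (\x,-1.8) -- (\x,-1.93) node[below] {\small $\lab$};
\draw[thick] (0,0)--(1,1) (1,-1)--(3.5,1.5) (3.5,-0.5)--(6,2) (6,0)--(8.2,2.2);
\draw[dashed] (1,1)--(1,-1) (3.5,1.5)--(3.5,-0.5) (6,2)--(6,0);
\draw[blue,line width=2.2pt] (1,-1)--(1.5,-0.5) (3.5,-0.5)--(4,0) (6,0)--(7,1);
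\draw[blue,dotted,thick] (1.5,-0.5)--(3.5,-0.5) (4,0)--(6,0);
\draw[blue,line width=3pt] (1,-1.8)--(1.5,-1.8) (3.5,-1.8)--(4,-1.8) (6,-1.8)--(7,-1.8);
\end{tikzpicture}
\caption{The function $G$ for $m=4$, $\ell=0.8$ and $(p_1,p_2,p_3)=(0.1,0.35,0.6)$. Its last visits to the levels in the shaded band are drawn in blue. They occur at the winning values $[0.1,0.15)\cup[0.35,0.4)\cup[0.6,0.7]$, which reduce modulo $c=0.2$ to $[0.1,0.15)\cup[0.15,0.2)\cup[0,0.1]$.}\label{fig-proof}
\end{figure}

\subsection{Beyond the two-groups model}

\begin{remark}[Other levels, null densities and fixed hypotheses]
Equation~\eqref{eq-length} holds for every $\ell>0$. With the other $p$-values fixed, we therefore have $\P\{\tau_\ell=p_m\}\le\ell/m$ whenever $p_m$ has a density that is at most one on $[0,\ell]$. This includes the case $\ell>1$ of Lemma~2 in \citet{soloff2024}, which they need when $\pi_0$ is estimated. If the labels $H_i$ are fixed, and each of the $m_0$ null $p$-values is uniform and independent of all the other $p$-values, then summing~\eqref{eq-length} over the nulls shows that the last rejection is false with probability $m_0\ell/m$ for $\ell\le1$. This is the frequentist form of the theorem given by \citet{xiang2026}.
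\end{remark}

\begin{remark}[Discrete nulls]
Unlike a statement about Lebesgue measure, Lemma~\ref{lem-residue} also applies to discrete distributions. Suppose that $p_m$ is uniform on $\{1/n,2/n,\ldots,1\}$ and that $nc$ is a positive integer. The support of $p_m$ meets at most $nc$ residue classes, so it contains at most $nc+1$ winning values. Hence $\P\{\tau_\ell=p_m\}\le\ell/m+1/n$ for any fixed $p_1,\ldots,p_{m-1}$. A correction of the same order appears in the work of \citet{gao2026} on conformal $p$-values, which are dependent as well as discrete.
\end{remark}

\section{Discussion}\label{sec-discussion}

Lemma~\ref{lem-residue} gives a meaning to each factor in the identity $\P\{H_i=0,\ \tau_\ell=p_i\}=\pi_0\cdot\ell\cdot\frac1m$. A hypothesis is null with probability $\pi_0$, and its $p$-value then falls below $\ell$ with probability $\ell$. If we are also told its remainder modulo $\ell/m$, there are $m$ equally likely positions left, and almost surely exactly one of them wins. The other $p$-values decide which position that is, but they cannot change the number of winners. This is why the answer does not depend on $f_1$.

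The same picture shows where independence and uniformity matter. They ensure that the $m$ positions remain equally likely once the other $p$-values are revealed. Under dependence, or with a conservative null distribution, the winning position may receive more than its share of probability, and the guarantee can indeed fail in both cases \citep{li2027}.

\end{document}
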